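# The Value of Randomised Commitment in Least Squares Stackelberg Prediction Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the least squares Stackelberg prediction game of Bishop, Gerding and Tran-Thanh, a learner commits to one linear predictor, and data providers pay to move their predictions towards labels of their own. Existing algorithms find the best such predictor. However, a Stackelberg leader can often do better by committing to a distribution and concealing the draw. We study how far randomising over linear predictors can lower the learner's loss, when manipulation costs are squared norms and there are at least two features. We show that there are exactly three cases. If all providers share one Euclidean cost, as in the original game, randomisation never helps. If costs are multiples of one Euclidean cost, differing by a factor of up to $\kappa$, the largest possible improvement is a factor of $1+\Theta((1-1/\kappa)^2)$, and never exceeds $2$. For mixtures of two predictors, the sharp bound over all $\kappa$ is $(3+\sqrt5)/4$. For every other family of norms, there are three providers on which deterministic predictors have loss bounded away from zero, whilst a fair coin flip between two predictors achieves arbitrarily small loss.

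## 1 Introduction

People who supply data to a regression model often care about the prediction they receive. Bishop et al. [1] model this as a Stackelberg prediction game (SPG). The learner announces a linear predictor. Each data provider then modifies their features, at a squared Euclidean cost, to bring the prediction closer to a target label. The learner's problem is nonconvex, yet it can be solved globally, and later work solves it much faster [14, 15, 16].

All of these algorithms are optimal among *deterministic* commitments. In other Stackelberg games, such as security games, the leader usually commits to a *distribution* over actions [4], and doing so can be very valuable [9]. There is good reason to expect the same here. A provider with squared loss dislikes variance, so random weights make some reports unattractive. A learner can use this to steer providers, and pays for the variance only at the reports they actually submit. It is therefore unclear how far the optimum of Bishop et al. is from the best loss a learner can secure with linear predictors.

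We answer this question for every family of squared-norm costs on $\mathbb R^n$, $n\ge2$. Our measure is the *value of randomisation*: the worst-case ratio between the best deterministic loss and the best randomised loss.

Our contributions are as follows. First, we prove that the value is $1$ in the original game. Thus the deterministic optimum is a lower bound on the loss of every randomised linear predictor. Next, we let each provider have their own multiple of the Euclidean cost. Randomisation can then help, but by at most a factor of $2$, whatever the dimension and the spread of the costs. We determine the excess over $1$ up to an absolute constant for every spread, and find the sharp overall bound for mixtures of two predictors. Finally, we show that the value is infinite in all remaining cases. One non-Euclidean norm is enough. So are two Euclidean norms which are not proportional, however close they are.

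## 2 Related Work

SPGs were introduced by Brückner and Scheffer [3]. Bishop et al. [1] solved the least squares case by bisection and semidefinite programming, and asked what happens under other manipulation costs. Wang et al. [14] reduced the problem to one second order cone program. Wang et al. [15] reformulated it as least squares over a sphere, and Wei et al. [16] give a further low-complexity solver. These works lower the running time, but not the loss attained.

Randomised commitment has mostly been studied for classification. Rota Bulò et al. [10] consider equilibria of randomised prediction games. Braverman and Garg [2] show that randomisation can improve accuracy with one feature, and Sundaram et al. [12] give a two-dimensional example for linear classifiers. Geary and Gouk [6] give conditions under which a mixture of two classifiers beats every deterministic one. In contrast, we study regression, and we bound the advantage of *all* mixtures over *all* datasets.

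The closest mechanism appears in contract theory. Ederer et al. [5] show that random coefficients in a linear contract can deter gaming by a risk-averse agent, at the price of imposing risk. Our constructions exploit the same effect. The ratio we study is the analogue for losses of the comparison between mixed and pure commitment made by Letchford et al. [9]. To the best of our knowledge, it has not been bounded before for the least squares SPG.

Our proofs borrow three classical devices. The first is splitting a point into the two roots of a quadratic, as in rank-one decomposition proofs of the S-lemma [11]. The quadric we use plays a role similar to the sphere of [15]. The second is a sequence of conjugate directions [7]. The third is the link between linear projections and Euclidean norms [8], of which we prove the case we need.

## 3 Model

A data provider is a tuple $(\mathbf x,y,z,N)$. Here $\mathbf x\in\mathbb R^n$ is the input, $y$ is the learner's label, $z$ is the provider's target, and $N$ is a norm on $\mathbb R^n$. The learner commits to a distribution $Q$ on $\mathbb R^n$ with finite second moments. Knowing $Q$, but not the draw $\mathbf w\sim Q$, the provider reports

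$$\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf x'}\ \mathbb E_{\mathbf w\sim Q}(\mathbf w^T\mathbf x'-z)^2+N(\mathbf x'-\mathbf x)^2. \tag{1}$$

The learner's loss on this provider is $\ell(Q)=\mathbb E_{\mathbf w\sim Q}(\mathbf w^T\hat{\mathbf x}-y)^2$. We write $\ell(\mathbf w)$ when $Q$ is the point mass at $\mathbf w$. The game of [1] is the case in which $Q$ is a point mass and every provider has $N=\sqrt\gamma\,\|\cdot\|$, where $\|\cdot\|$ is the $\ell_2$-norm.

For a finite list $S$ of providers, let $L_S$ be the sum of their losses, and let

$$\mathrm{PURE}(S)=\inf_{\mathbf w}L_S(\mathbf w),\qquad \mathrm{MIXED}(S)=\inf_Q L_S(Q).$$

Given a nonempty family $\mathcal N$ of norms, the *value of randomisation* $V(\mathcal N)$ is the least $\rho\ge1$ such that $\mathrm{PURE}(S)\le\rho\,\mathrm{MIXED}(S)$ for all $S$ with norms in $\mathcal N$. It is infinite if there is no such $\rho$. We define $V_2(\mathcal N)\le V(\mathcal N)$ in the same way, allowing only distributions supported on at most two predictors.

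A norm is *Euclidean* if its square is a quadratic form. We call $\mathcal N$ *proportional* if $\mathcal N=\{\sqrt\gamma\,N_0:\gamma\in\Gamma\}$ for one Euclidean norm $N_0$ and a set $\Gamma\subseteq(0,\infty)$. In that case we put

$$\kappa=\frac{\sup\Gamma}{\inf\Gamma},\qquad \delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

with $\delta=1$ when $\kappa=\infty$. Note that $\delta\le1-1/\kappa\le4\delta$. The remaining sections prove the following.

**Theorem 1.** *Let $n\ge2$ and let $\mathcal N$ be a nonempty family of norms on $\mathbb R^n$.*

*(i) If $\mathcal N$ consists of one Euclidean norm, then $V(\mathcal N)=1$.*

*(ii) If $\mathcal N$ is proportional, then*
$$1+\delta^2/7\ \le\ V_2(\mathcal N)\ \le\ V(\mathcal N)\ \le\ \min\{2,\ 1+20\delta^2\}.$$
*Moreover $V_2(\mathcal N)\le(3+\sqrt5)/4$, with equality when $\kappa=\infty$.*

*(iii) If $\mathcal N$ is not proportional, then $V_2(\mathcal N)=V(\mathcal N)=\infty$.*

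The upper bounds on $V$ also cover partial disclosure. Suppose that the learner publishes a signal correlated with $\mathbf w$, and providers respond to the posterior. The total loss is then an average of $L_S(Q)$ over posteriors $Q$, so it is at least $\mathrm{MIXED}(S)$.

## 4 Preliminaries

We first outline the argument. Given a concealed mixture $Q$, we construct a *public* lottery, whose draw is announced before providers respond. We show that its expected loss on each provider is at most $\rho\,\ell(Q)$. Some predictor in the lottery then has total loss at most $\rho L_S(Q)$. Section 5 reduces the construction to a matrix inequality which does not involve the data, and Section 6 solves that inequality. Section 7 builds the datasets on which randomisation helps.

### 4.1 Deterministic Commitments

Let $N_*$ denote the dual norm of $N$, and let $\alpha=N_*(\mathbf w)^2$. For $\mathbf w\neq\mathbf 0$, the least cost of shifting $\mathbf w^T\mathbf x$ by $a$ is $a^2/\alpha$. Minimising over $a$ shows that the prediction after manipulation is

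$$\frac{\mathbf w^T\mathbf x+\alpha z}{1+\alpha}. \tag{2}$$

This also holds for $\mathbf w=\mathbf 0$. For the $\ell_2$-norm, it is the formula derived in [1].

### 4.2 Randomised Commitments

Let $Q$ have mean $\boldsymbol\mu$ and covariance $C$ of rank $r$. Write $C=B^TB$ with $B\in\mathbb R^{r\times n}$, and put

$$W=\begin{bmatrix}\boldsymbol\mu^T\\ B\end{bmatrix},\qquad \mathbf e=(1,0,\dots,0)^T\in\mathbb R^{r+1}.$$

Then $\mathbb E(\mathbf w^T\mathbf x'-t)^2=\|W\mathbf x'-t\mathbf e\|^2$ for all $\mathbf x'$ and $t$. The objective in (1) is convex and coercive, and its first term is strictly convex in $W\mathbf x'$. Hence a best response exists and $W\hat{\mathbf x}$ is unique. In particular, $\ell(Q)=\|W\hat{\mathbf x}-y\mathbf e\|^2$ does not depend on how ties are broken.

## 5 Problem Reformulation

Until Section 7.2, $\mathcal N$ is proportional. An invertible linear change of features, with the dual change of weights, preserves the game. We may therefore assume that $N_0=\|\cdot\|$, and we call $\gamma$ the provider's cost. The best response to $Q$ is characterised by the first order condition

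$$\gamma\mathbf x=\gamma\hat{\mathbf x}+W^T(W\hat{\mathbf x}-z\mathbf e). \tag{3}$$

Call $\boldsymbol\psi\in\mathbb R^{r+1}$ *admissible* if $\boldsymbol\psi^T\mathbf e=1$ and the predictor $\mathbf w=W^T\boldsymbol\psi$ satisfies $\|\mathbf w\|^2=\mathbf w^T\boldsymbol\mu$. For admissible $\boldsymbol\psi$, define

$$\boldsymbol\chi_\gamma=\frac{\gamma\boldsymbol\psi+W\mathbf w}{\gamma+\|\mathbf w\|^2}. \tag{4}$$

The error of such a predictor turns out to be a linear function of the error vector of $Q$.

**Lemma 1.** *Consider a provider with cost $\gamma$ and best response $\hat{\mathbf x}$ to $Q$, and let $\mathbf u=W\hat{\mathbf x}-y\mathbf e$. If $\boldsymbol\psi$ is admissible and $\mathbf w=W^T\boldsymbol\psi$, then $\ell(Q)=\|\mathbf u\|^2$ and $\ell(\mathbf w)=(\boldsymbol\chi_\gamma^T\mathbf u)^2$.*

*Proof.* We have $(W\mathbf w)^T\mathbf e=\mathbf w^T\boldsymbol\mu=\|\mathbf w\|^2$, so $\boldsymbol\chi_\gamma^T\mathbf e=1$. Taking the inner product of (3) with $\mathbf w$ gives

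$$\gamma\mathbf w^T\mathbf x+\|\mathbf w\|^2z=(\gamma\boldsymbol\psi+W\mathbf w)^TW\hat{\mathbf x}.$$

By (2) with $\alpha=\|\mathbf w\|^2/\gamma$, the prediction under $\mathbf w$ is $\boldsymbol\chi_\gamma^TW\hat{\mathbf x}$. Now subtract $y=\boldsymbol\chi_\gamma^T(y\mathbf e)$. $\square$

It therefore suffices to find a finitely supported lottery over admissible vectors such that

$$\mathbb E\,\boldsymbol\chi_\gamma\boldsymbol\chi_\gamma^T\preceq\rho I\qquad\text{for all }\gamma\in\Gamma. \tag{5}$$

Indeed, (5) gives $\mathbb E\,\ell(\mathbf w)\le\rho\,\ell(Q)$ for each provider, and hence $\mathrm{PURE}(S)\le\rho L_S(Q)$. As the guarantee holds provider by provider, it applies equally to the expected loss under any distribution of providers.

## 6 Removing the Randomness

### 6.1 Equal and Nearly Equal Costs

When costs are close to a common value $\gamma_0$, a lottery over two predictors is enough.

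**Theorem 2.** *For every $Q$ and $\gamma_0>0$, there is a lottery over at most two admissible vectors such that*
$$\mathbb E\,\boldsymbol\chi_\gamma\boldsymbol\chi_\gamma^T\preceq(1+20\epsilon^2)I\qquad\text{whenever }\ \epsilon:=\frac{\gamma-\gamma_0}{\gamma+\gamma_0}\in\left[-\tfrac14,\tfrac14\right].$$

*Proof.* Let $K=WW^T$ and $D=(K-\gamma_0I)(K+\gamma_0I)^{-1}$. Then $D$ is symmetric, its eigenvalues lie in $[-1,1)$, and $K(I-D)=\gamma_0(I+D)$.

*Finding admissible vectors.* Suppose that $\boldsymbol\chi^T\mathbf e=1$ and

$$\|\boldsymbol\chi\|^2-\|D\boldsymbol\chi\|^2=1-\xi^2,\qquad\text{where }\xi=\mathbf e^TD\boldsymbol\chi. \tag{6}$$

The left side is nonnegative, so $|\xi|\le1$. If it is zero, then $D\boldsymbol\chi=-\boldsymbol\chi$ and $\xi=-1$. Thus $\xi\ne1$, and we may set $\boldsymbol\psi=(I-D)\boldsymbol\chi/(1-\xi)$, which has $\boldsymbol\psi^T\mathbf e=1$. For $\mathbf w=W^T\boldsymbol\psi$ we have $W\mathbf w=\gamma_0(I+D)\boldsymbol\chi/(1-\xi)$. Hence, by (6),

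$$\|\mathbf w\|^2=\boldsymbol\psi^TW\mathbf w=\gamma_0\frac{1+\xi}{1-\xi}=\mathbf e^TW\mathbf w=\mathbf w^T\boldsymbol\mu.$$

So $\boldsymbol\psi$ is admissible, and (4) becomes

$$\boldsymbol\chi_\gamma=\frac{(I-\epsilon D)\boldsymbol\chi}{1-\epsilon\xi}=\boldsymbol\chi-\frac{\epsilon\,\mathbf h}{1-\epsilon\xi},\qquad\mathbf h=D\boldsymbol\chi-\xi\boldsymbol\chi. \tag{7}$$

*The lottery.* If $\mathbf e$ is an eigenvector of $D$, then $\boldsymbol\chi=\mathbf e$ satisfies (6), $\boldsymbol\chi_\gamma=\mathbf e$, and we are done. Otherwise, write

$$D\mathbf e=\omega_0\mathbf e+\beta\mathbf v,\qquad D\mathbf v=\beta\mathbf e+\omega_1\mathbf v+\mathbf v',$$

where $\beta>0$, $\mathbf v$ is a unit vector orthogonal to $\mathbf e$, and $\mathbf v'$ is orthogonal to both. Put $\zeta=1-\|D\mathbf v\|^2\ge0$ and $\tau=\beta^2/(\beta^2+\zeta)\in(0,1]$. For $\boldsymbol\chi=\mathbf e+t\mathbf v$ we have $\xi=\omega_0+\beta t$, and (6) reads $t^2=(\beta+\omega_1t)^2+t^2\|\mathbf v'\|^2$. Equivalently,

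$$t^2=\frac{2\tau\omega_1}{\beta}\,t+\tau. \tag{8}$$

The two roots have product $-\tau<0$, so we can draw $t$ from them with mean zero. Then $\mathbb E\,t^2=\tau$, and

$$\mathbb E\,\boldsymbol\chi\boldsymbol\chi^T=\mathbf e\mathbf e^T+\tau\mathbf v\mathbf v^T\preceq I. \tag{9}$$

This proves the case $\epsilon=0$.

*Perturbing the cost.* We show that the slack in (9) absorbs the term of first order in $\epsilon$. Fix a unit vector $\mathbf u=u_0\mathbf e+u_1\mathbf v+\mathbf u'$, with $\mathbf u'$ orthogonal to $\mathbf e$ and $\mathbf v$. Let $X=\boldsymbol\chi^T\mathbf u=u_0+tu_1$ and $Y=\mathbf h^T\mathbf u=\boldsymbol\chi^TD\mathbf u-\xi X$. By (9),

$$\mathbb EY^2\le4,\qquad \mathbb EX^2=1-\Delta^2,\qquad\text{where }\Delta=\sqrt{(1-\tau)u_1^2+\|\mathbf u'\|^2}.$$

Using (8), we find $\mathbf h=[\beta(1-\tau)+t\omega]\mathbf v+t\mathbf v'$, where $\omega=2(1-\tau)\omega_1-(\omega_0+\omega_1)$. Therefore

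$$\mathbb EXY=\beta(1-\tau)u_0u_1+\tau\omega u_1^2+\tau u_1\mathbf v'^T\mathbf u'.$$

The Cauchy–Schwarz inequality for the positive semidefinite matrix $I-D^2$ gives

$$\beta|\omega_0+\omega_1|=|\mathbf e^T(I-D^2)\mathbf v|\le\sqrt\zeta=\beta\sqrt{(1-\tau)/\tau}.$$

As $2\tau(1-\tau)\le\sqrt{1-\tau}$, it follows that $\tau|\omega|\le2\sqrt{1-\tau}$. Thus

$$|\mathbb EXY|\le\sqrt{1-\tau}\,|u_1|\,(|u_0|+2|u_1|)+\|\mathbf u'\|\,|u_1|\le\sqrt6\,\Delta.$$

Finally, by (7),

$$(\boldsymbol\chi_\gamma^T\mathbf u)^2=X^2-2\epsilon XY-\frac{2\epsilon^2\xi XY}{1-\epsilon\xi}+\frac{\epsilon^2Y^2}{(1-\epsilon\xi)^2}.$$

Since $1-\epsilon\xi\ge3/4$ and $\mathbb E|XY|\le2$, the expectation is at most

$$1-\Delta^2+2\sqrt6\,|\epsilon|\Delta+\left(\tfrac{16}3+\tfrac{64}9\right)\epsilon^2\le1+\left(6+\tfrac{16}3+\tfrac{64}9\right)\epsilon^2\le1+20\epsilon^2.\qquad\square$$

Taking $\gamma_0=\gamma$ proves Theorem 1(i). In particular, a predictor which is within some tolerance of the optimum in the game of [1] is within the same tolerance of the best randomised commitment. When $\delta\le1/4$, taking $\gamma_0=\sqrt{\inf\Gamma\cdot\sup\Gamma}$ gives $|\epsilon|\le\delta$, and hence $V\le1+20\delta^2$.

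### 6.2 Arbitrary Costs

The lottery above is tuned to one cost. To serve all costs at once, we use a sequence of predictors defined by $Q$ alone.

Let $\mathbf w_1=\boldsymbol\mu$. If $C\mathbf w_j=\mathbf 0$, stop and set $k=j$. Otherwise, let $\mathbf w_{j+1}$ be the orthogonal projection of $\boldsymbol\mu$ onto $\{C\mathbf w_1,\dots,C\mathbf w_j\}^\perp$. Write $s_j=\|\mathbf w_j\|^2$. Since the subspaces are nested, $s_j$ is nonincreasing, and

$$\mathbf w_j^T\boldsymbol\mu=\mathbf w_j^T\mathbf w_i=s_j\qquad(i\le j).$$

For $j<k$, let $\mathbf d_j=(0,B\mathbf w_j)/s_j\in\mathbb R^{r+1}$ and $m_j=\|\mathbf d_j\|^{-2}$. These vectors are nonzero and orthogonal to $\mathbf e$. They are mutually orthogonal because $\mathbf w_j^TC\mathbf w_i=0$ for $i<j$. Hence the process stops with $k\le r+1$. Setting $\mathbf d_k=\mathbf 0$, we have $W\mathbf w_j=s_j(\mathbf e+\mathbf d_j)$ for all $j\le k$.

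**Lemma 2.** *Each $\mathbf w_j$ arises from an admissible vector, for which*
$$\boldsymbol\chi_{\gamma,j}=\mathbf e+\sigma_j\mathbf d_j-(1-\sigma_j)\sum_{i<j}b_{ij}m_i\mathbf d_i,$$
*where $b_{ij}=1-s_j/s_i\in[0,1]$, and $\sigma_j=s_j/(\gamma+s_j)\in[0,1]$ is nonincreasing in $j$.*

*Proof.* The vector $\boldsymbol\mu-\mathbf w_j$ lies in the span of the vectors $W^T\mathbf d_i=C\mathbf w_i/s_i$ with $i<j$. Thus $\mathbf w_j=W^T\boldsymbol\psi_j$ with $\boldsymbol\psi_j=\mathbf e-\sum_{i<j}b_{ij}m_i\mathbf d_i$ for some coefficients $b_{ij}$, and $\boldsymbol\psi_j$ is admissible. For $i<j$,
$$s_j=\mathbf w_j^T\mathbf w_i=\boldsymbol\psi_j^TW\mathbf w_i=s_i(1-b_{ij}).$$
Substituting into (4) gives the formula. $\square$

Partition $[0,\infty)$ into consecutive intervals $I_1,\dots,I_k$, where $I_j$ has length $m_j$ for $j<k$ and $I_k$ is unbounded. Let $j(\eta)$ be the index of the interval containing $\eta$. Our lottery draws $\eta$ uniformly from $[0,T]$, with $T=3/2$, and announces $\mathbf w_{j(\eta)}$.

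**Theorem 3.** *This lottery satisfies $\mathbb E\,\boldsymbol\chi_\gamma\boldsymbol\chi_\gamma^T\preceq2I$ for every $\gamma>0$.*

*Proof.* Fix $\gamma$ and $\mathbf u$. Put $u_0=\mathbf u^T\mathbf e$, $\phi(\eta)=\mathbf u^T\mathbf d_{j(\eta)}$ and $P=\int_0^T\phi^2$. Bessel's inequality gives $u_0^2+P\le\|\mathbf u\|^2$. By Lemma 2, $\boldsymbol\chi_{\gamma,j(\eta)}^T\mathbf u=u_0+g(\eta)$, where

$$g(\eta)=\sigma(\eta)\phi(\eta)-(1-\sigma(\eta))\int_0^\eta b(\theta,\eta)\phi(\theta)\,d\theta.$$

Here $\sigma(\eta)=\sigma_{j(\eta)}$ and $b(\theta,\eta)=b_{j(\theta)j(\eta)}$, with $b_{jj}=0$.

We first bound the mean of $g$. Exchanging the order of integration,

$$\mathbb Eg=\frac1T\int_0^T\phi(\theta)\left[\sigma(\theta)-\int_\theta^T(1-\sigma(\eta))\,b(\theta,\eta)\,d\eta\right]d\theta.$$

The bracket lies in $[-(T-\theta),1]$. Thus, by Cauchy–Schwarz,

$$(\mathbb Eg)^2\le\frac P{T^2}\int_0^T\max\{1,T-\theta\}^2\,d\theta=\tfrac{43}{54}P\le\tfrac45P. \tag{10}$$

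Next we bound the second moment. Let $\Phi(\eta)=\int_0^\eta|\phi|$. By convexity, $g^2\le\sigma\phi^2+(1-\sigma)\Phi^2$. Now $\sigma(\eta)=\int_0^1\mathbb 1\{\sigma(\eta)>\lambda\}\,d\lambda$, and each level set is an initial interval because $\sigma$ is nonincreasing. Hence

$$\int_0^Tg^2\le\sup_{0\le t\le T}\left(\int_0^t\phi^2+\int_t^T\Phi^2\right).$$

Fix $t$, and let $l=T-t$, $P_1=\int_0^t\phi^2$ and $P_2=P-P_1$. For $\eta\in[t,T]$ we have $\Phi(\eta)\le\sqrt{tP_1}+\sqrt{(\eta-t)P_2}$. The Minkowski and Cauchy–Schwarz inequalities give

$$\int_t^T\Phi^2\le\left(\sqrt{tlP_1}+\sqrt{l^2P_2/2}\right)^2\le\left(\tfrac54tl+\tfrac5{18}l^2\right)\left(\tfrac45P_1+\tfrac95P_2\right).$$

The first factor equals $\frac{15}8l-\frac{35}{36}l^2$, which is at most $\frac{405}{448}<1$. Therefore $\int_0^Tg^2\le\frac95P$, that is, $\mathbb Eg^2\le\frac65P$. Together with (10), this yields

$$\mathbb E(u_0+g)^2\le2u_0^2+(\mathbb Eg)^2+\mathbb Eg^2\le2u_0^2+2P\le2\|\mathbf u\|^2.\qquad\square$$

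Thus $V\le2$. Since $1+20\delta^2>2$ when $\delta>1/4$, the upper bound on $V$ in Theorem 1(ii) now holds for all $\delta$.

### 6.3 Mixtures of Two Predictors

A mixture of two predictors has covariance of rank at most one. In this case we can choose the probabilities more carefully. Let $\rho^*=(3+\sqrt5)/4$.

**Theorem 4.** *If $r\le1$, some lottery over admissible vectors satisfies $\mathbb E\,\boldsymbol\chi_\gamma\boldsymbol\chi_\gamma^T\preceq\rho^*I$ for every $\gamma>0$.*

*Proof.* We have $k\le2$. If $k=1$, then $\boldsymbol\chi_{\gamma,1}=\mathbf e$ and we are done. Otherwise write $\mathbf d_1=\mathbf v/a$, with $\|\mathbf v\|=1$ and $a>0$. By Lemma 2,

$$\boldsymbol\chi_{\gamma,1}=\mathbf e+p\mathbf v,\qquad\boldsymbol\chi_{\gamma,2}=\mathbf e-p'\mathbf v,\qquad(p,p')\in[0,1/a]\times[0,a].$$

Let $q=\rho^*-1$, and note that $\rho^*q=\frac12(\frac12+q)$. Announce $\mathbf w_2$ with probability $\lambda$ and $\mathbf w_1$ with probability $\lambda'=1-\lambda$. By continuity, we can choose $\lambda\in(0,1)$ so that

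$$a^2\lambda(\lambda+q)=a^{-2}\lambda'(\lambda'+q).$$

The common value is $R=\sqrt{\lambda\lambda'(\lambda+q)(\lambda'+q)}$. It satisfies $R\le\rho^*q$ by the AM–GM inequality, and clearly $R\le(\lambda+q)(\lambda'+q)$.

Let $M=\mathbb E\,\boldsymbol\chi_\gamma\boldsymbol\chi_\gamma^T$. For each $\mathbf u$, the form $\mathbf u^TM\mathbf u$ is convex in $(p,p')$, so we need only check the four corners of the rectangle.

- At $(0,0)$, we have $M=\mathbf e\mathbf e^T$.
- At $(0,a)$ and $(1/a,0)$, the $2\times2$ matrix $\rho^*I-M$ has first diagonal entry $q>0$ and determinant $\rho^*q-R\ge0$.
- At $(1/a,a)$, the two vectors are orthogonal, so $M$ has eigenvalues $\lambda(1+a^2)$ and $\lambda'(1+a^{-2})$. The first is $\lambda+R/(\lambda+q)\le\lambda+\lambda'+q=\rho^*$, and the second is bounded symmetrically. $\square$

## 7 Datasets on which Randomisation Helps

In what follows, $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$. Every mixture in this section is a fair coin flip.

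### 7.1 Two Cost Levels

**Theorem 5.** *If $n\ge2$ and $\mathcal N$ is proportional, then $V_2(\mathcal N)\ge1+\delta^2/7$. If also $\kappa=\infty$, then $V_2(\mathcal N)\ge\rho^*$.*

*Proof.* We may assume that $\kappa>1$. Take two distinct costs from $\Gamma$, and rescale the features so that they are $1/\nu$ and $\nu$, with $\nu>1$. For a parameter $s>1$, let

$$\boldsymbol\mu=\sqrt{s-1/s}\;\mathbf e_1+\mathbf e_2/\sqrt s,\qquad\boldsymbol\mu'=\mathbf e_2/\sqrt s,\qquad\mathbf c=\sqrt s\,\mathbf e_1.$$

Let $Q$ be uniform on $\boldsymbol\mu\pm\mathbf c$, so that $W$ has rows $\boldsymbol\mu^T$ and $\mathbf c^T$. The vectors $(1,0)$ and $(1,-\mu_1/\sqrt s)$ are admissible, with predictors $\boldsymbol\mu$ and $\boldsymbol\mu'$. Writing $H(\gamma)=\sqrt{s^2-1}/(s+\gamma)$, their vectors (4) are

$$(1,\ H(\gamma))\qquad\text{and}\qquad(1,\ -H(1/\gamma)). \tag{11}$$

We specify each provider by $(\hat{\mathbf x},y,z,\gamma)$ and define $\mathbf x$ by (3), so that $\hat{\mathbf x}$ is their best response to $Q$.

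*Anchor providers.* These have cost $\nu$, and $(\hat{\mathbf x},y,z)$ equal to $(\mathbf 0,0,1)$ or to $(\mathbf e_i,\mu_i,\mu_i)$ for $2\le i\le n$. The loss of $Q$ on them is zero. By (2), the errors of a deterministic predictor $\mathbf w$ are

$$\frac{\|\mathbf w\|^2-\mathbf w^T\boldsymbol\mu}{\nu+\|\mathbf w\|^2}\qquad\text{and}\qquad\frac{\nu(w_i-\mu_i)}{\nu+\|\mathbf w\|^2}.$$

Their total loss is therefore continuous in $\mathbf w$, tends to $1$ at infinity, and vanishes exactly at $\boldsymbol\mu$ and $\boldsymbol\mu'$.

*Test providers.* Fix a unit vector $(u_0,u_1)$. Take $\hat{\mathbf x}=\pm u_1\mathbf e_1/\sqrt s$ and $y=z=\boldsymbol\mu^T\hat{\mathbf x}-u_0$, with cost $1/\nu$ for the plus sign and $\nu$ for the minus sign. Their error vectors under $Q$ are $(u_0,\pm u_1)$, so $Q$ has total loss $2$. Let $h=H(1/\nu)$ and $l=H(\nu)$. By Lemma 1 and (11), both $\boldsymbol\mu$ and $\boldsymbol\mu'$ have total loss

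$$\Lambda=(u_0+hu_1)^2+(u_0-lu_1)^2.$$

Let $S_J$ contain the two test providers and $J$ copies of each anchor. As $J\to\infty$, any sequence of predictors with bounded loss on $S_J$ is bounded, and can accumulate only at $\boldsymbol\mu$ or $\boldsymbol\mu'$. Hence $\mathrm{PURE}(S_J)\to\Lambda$, whilst $L_{S_J}(Q)=2$. Maximising over $(u_0,u_1)$,

$$V_2\ \ge\ \lambda_{\max}\begin{bmatrix}1&(h-l)/2\\(h-l)/2&(h^2+l^2)/2\end{bmatrix}\ \ge\ 1+\frac{(h-l)^2}4.$$

The last step holds because the matrix dominates the outer product of $(1,(h-l)/2)$ with itself.

For $s=2$ and $\delta'=(\nu-1)/(\nu+1)$, we have $h-l=4\sqrt3\,\delta'/(9-\delta'^2)$. Thus $V_2\ge1+4\delta'^2/27\ge1+\delta'^2/7$. Choosing costs whose ratio $\nu^2$ approaches $\kappa$ proves the first claim.

If $\kappa=\infty$, take $s=\sqrt\nu$ and let $\nu\to\infty$. Then $h\to1$ and $l\to0$, and the largest eigenvalue tends to $(3+\sqrt5)/4$. $\square$

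This completes the proof of Theorem 1(ii).

### 7.2 All Other Costs

We now allow general norms. The idea is that a coin flip with large variance acts as a constraint on reports, which in the limit costs the learner nothing to enforce.

Let $\boldsymbol\mu$ and $\mathbf c$ be linearly independent, and let $Q_t$ be uniform on $\boldsymbol\mu\pm t\mathbf c$. For a given provider, let $\mathbf x^\circ$ minimise

$$F(\mathbf x')=(\boldsymbol\mu^T\mathbf x'-z)^2+N(\mathbf x'-\mathbf x)^2\qquad\text{subject to}\quad\mathbf c^T\mathbf x'=0.$$

By strict convexity of the square, $p(\mathbf x,z,N)=\boldsymbol\mu^T\mathbf x^\circ$ does not depend on the choice of minimiser.

**Lemma 3.** *If $y=p(\mathbf x,z,N)$, then $\ell(Q_t)\to0$ as $t\to\infty$.*

*Proof.* A best response $\hat{\mathbf x}_t$ satisfies $F(\hat{\mathbf x}_t)+t^2(\mathbf c^T\hat{\mathbf x}_t)^2\le F(\mathbf x^\circ)$. So $\hat{\mathbf x}_t$ is bounded, and each of its limit points is a constrained minimiser of $F$. Hence $\boldsymbol\mu^T\hat{\mathbf x}_t\to y$ and $F(\hat{\mathbf x}_t)\to F(\mathbf x^\circ)$. The latter forces $t^2(\mathbf c^T\hat{\mathbf x}_t)^2\to0$. Finally, $\ell(Q_t)=(\boldsymbol\mu^T\hat{\mathbf x}_t-y)^2+t^2(\mathbf c^T\hat{\mathbf x}_t)^2$. $\square$

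For example, let $N$ be the $\ell_1$-norm on $\mathbb R^2$, and let $Q_t$ be uniform on $(1,\pm t)$. Providers with input $(0,-1)$ and targets $z=0,1,3$ have $p=0,0,1$. Give them these labels. The loss of $Q_t$ tends to zero. However, (2) is affine in $z$, so every deterministic predictor has total loss at least $1/14$. The next theorem shows that this is the general situation.

**Theorem 6.** *If $\mathcal N$ is not proportional, there are vectors $\boldsymbol\mu,\mathbf c$ and a list $S$ of three providers with norms in $\mathcal N$ such that $\mathrm{PURE}(S)>0$ and $L_S(Q_t)\to0$.*

*Proof.* We always set $y=p(\mathbf x,z,N)$, so by Lemma 3 we need only show that $\mathrm{PURE}(S)>0$. There are two cases.

*Case 1: some $N\in\mathcal N$ is not Euclidean.* Then neither is $N_*$. By the theorem of Jordan and von Neumann [13], a norm is Euclidean if and only if it satisfies the parallelogram law. So $N_*$ violates this law at some pair $\boldsymbol\mu,\mathbf c$, which must be linearly independent. Define a norm on $\mathbb R^2$ by

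$$\bar N(a,b)=\min\{N(\mathbf v):\boldsymbol\mu^T\mathbf v=a,\ \mathbf c^T\mathbf v=b\}.$$

Its dual is $(a,b)\mapsto N_*(a\boldsymbol\mu+b\mathbf c)$, so $\bar N$ is not Euclidean.

Choose $\mathbf x$ with $\boldsymbol\mu^T\mathbf x=0$ and $\mathbf c^T\mathbf x=-1$, and let $G(p)=\bar N(p,1)^2$. Then $p(z)=p(\mathbf x,z,N)$ minimises $(p-z)^2+G(p)$, and is characterised by $2(z-p)\in\partial G(p)$. As $G$ is finite and convex, it has a subgradient everywhere, so $z\mapsto p(z)$ is onto $\mathbb R$.

Suppose that this map were affine. It would then have an affine inverse, so $\partial G$ would be single-valued and affine, and $G$ would be a polynomial of degree at most two. Since $\bar N(a,b)^2=b^2G(a/b)$ for $b\ne0$, continuity would make $\bar N^2$ a quadratic form, a contradiction.

Hence there are three points $(z_i,p(z_i))$ which are not collinear. Let $S$ consist of the providers $(\mathbf x,p(z_i),z_i,N)$. By (2), the vector of predictions of any deterministic predictor lies in the plane spanned by $(1,1,1)$ and $(z_1,z_2,z_3)$. The vector of labels is at positive distance from that plane.

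*Case 2: $\mathcal N$ contains Euclidean norms $N_1,N_2$ which are not multiples of each other.* Write their squared dual norms as $\mathbf w^TA_1\mathbf w$ and $\mathbf w^TA_2\mathbf w$. As $A_2^{-1}A_1$ is not a multiple of the identity, there is a $\mathbf c$ for which $A_1\mathbf c$ and $A_2\mathbf c$ are linearly independent. Choose $\boldsymbol\mu$ with $\boldsymbol\mu^TA_1\mathbf c=0\ne\boldsymbol\mu^TA_2\mathbf c$. Then $\boldsymbol\mu$ and $\mathbf c$ are linearly independent, and so are

$$\mathbf v_i=\boldsymbol\mu-\frac{\boldsymbol\mu^TA_i\mathbf c}{\mathbf c^TA_i\mathbf c}\,\mathbf c,\qquad i=1,2.$$

Let $\alpha_i=\mathbf v_i^TA_i\mathbf v_i$. Since $\mathbf v_i^TA_i\mathbf c=0$, the least cost under $N_i$ of shifting $\mathbf v_i^T\mathbf x$ by $a$ and $\mathbf c^T\mathbf x$ by $b$ is $a^2/\alpha_i+b^2/(\mathbf c^TA_i\mathbf c)$. Moreover, $\boldsymbol\mu$ and $\mathbf v_i$ give the same predictions on $\mathbf c^\perp$. Therefore

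$$p(\mathbf x,z,N_i)=\frac{\mathbf v_i^T\mathbf x+\alpha_iz}{1+\alpha_i}.$$

Choose $\mathbf x$ with $\mathbf v_1^T\mathbf x=0$ and $\mathbf v_2^T\mathbf x=1+\alpha_2$. Let $S$ consist of

$$\left(\mathbf 0,\ \tfrac{\alpha_1}{1+\alpha_1},\ 1,\ N_1\right),\qquad(\mathbf x,\ 0,\ 0,\ N_1),\qquad(\mathbf x,\ 1,\ 0,\ N_2).$$

Suppose that $L_S(\mathbf w)\to0$ along some sequence of predictors. By (2), the first provider forces $\mathbf w^TA_1\mathbf w\to\alpha_1$. The second then forces $\mathbf w^T\mathbf x\to0$. So the prediction for the third tends to $0$, although its label is $1$. This is a contradiction. $\square$

This proves Theorem 1(iii).

## 8 Conclusions and Future Work

We have classified the squared-norm costs for which randomising over linear predictors can improve on the deterministic optimum of the least squares SPG. In the game of Bishop et al. [1], no improvement is possible. This conclusion is stable under differences in the *scale* of providers' costs, where the gain is of second order and never exceeds a factor of $2$. It fails without bound, in the worst case, once costs differ in *shape* or cease to be Euclidean.

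One constant remains undetermined. For proportional families with $\kappa=\infty$, we have shown that $(3+\sqrt5)/4\le V\le2$, and that the lower value is exact for mixtures of two predictors. We do not know whether larger mixtures can exceed it. In addition, the separations of Section 7.2 use weights of growing variance. It would be useful to know how large the gain can be when the variance is capped.

## 9 Broader Impact

Resistance to gaming is a common argument for keeping scoring rules secret. Within the model studied here, our results say when this argument has force: under a shared Euclidean cost, a published linear rule is as accurate as any concealed random one. Where randomisation does help, it may give different predictions to people who submit identical data. Our analysis concerns the learner's accuracy only, and does not account for this or for the costs borne by providers.

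## References

[1] N. Bishop, E. Gerding and L. Tran-Thanh. Optimal learning from verified training data. *NeurIPS*, 2020.

[2] M. Braverman and S. Garg. The role of randomness and noise in strategic classification. *FORC*, 2020. arXiv:2005.08377.

[3] M. Brückner and T. Scheffer. Stackelberg games for adversarial prediction problems. *KDD*, 2011.

[4] V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

[5] F. Ederer, R. Holden and M. Meyer. Gaming and strategic opacity in incentive provision. *RAND Journal of Economics*, 2018.

[6] J. Geary and H. Gouk. Strategic classification with randomised classifiers. arXiv:2502.01313, 2025.

[7] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 1952.

[8] S. Kakutani. Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 1939.

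[9] J. Letchford, D. Korzhyk and V. Conitzer. On the value of commitment. *Autonomous Agents and Multi-Agent Systems*, 2014.

[10] S. Rota Bulò, B. Biggio, I. Pillai, M. Pelillo and F. Roli. Randomized prediction games for adversarial machine learning. *IEEE Transactions on Neural Networks and Learning Systems*, 2017.

[11] J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 2003.

[12] R. Sundaram, A. Vullikanti, H. Xu and F. Yao. PAC-learning for strategic classification. *Journal of Machine Learning Research*, 2023.

[13] P. Jordan and J. von Neumann. On inner products in linear, metric spaces. *Annals of Mathematics*, 1935.

[14] J. Wang, H. Chen, R. Jiang, X. Li and Z. Li. Fast algorithms for Stackelberg prediction game with least squares loss. *ICML*, 2021. arXiv:2105.05531.

[15] J. Wang, W. Huang, R. Jiang, X. Li and A. L. Wang. Solving Stackelberg prediction game with least squares loss via spherically constrained least squares reformulation. *ICML*, 2022. arXiv:2206.02991.

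[16] T. Wei, Y. Xu, X. Wang, P.-H. Ho, B. Shankar M. R., R. State and B. Ottersten. Low-complexity algorithm for Stackelberg prediction games with global optimality. arXiv:2604.02676, 2026.
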